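\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Maj}{\mathrm{Maj}}

\title{Toda's Reduction with an Additive Blow-up for CNF Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toda's reduction turns a quantified Boolean formula with a constant number $d$ of quantifier blocks into a question about the parity of a model count. It does so by copying the matrix. For a matrix of size $m$ over $n$ variables in equal blocks, the output has size of order $n^{d-1}m$. Fried and Yaron traced the factor $n^{d-1}$ to a union bound, and argued that this bound is tight for their construction.

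We show that when the matrix is in CNF, the cost of the union bound can be added to $m$ instead of multiplying it. Our reduction has constant error and produces a single 3-CNF formula of size $\Ot(m+n^d)$, where $\Ot$ hides polylogarithmic factors. This is a polynomial improvement whenever $d\geq2$ and $m$ is polynomially larger than $n$. If the counter returns the exact count, the same size is achieved deterministically, still with one call. We also prove a lower bound for reductions that learn about the signs of the literals only through parity calls. Even with polynomially many adaptive calls, and on CNF matrices of polynomial size, some call must contain $\Omt(n^{d-1})$ copies of the matrix or read $\Omt(n^d)$ signs. Both bounds are attained up to polylogarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Toda's Theorem~\cite{Toda} says that a model counter can decide every level of the polynomial hierarchy. Its proof has two parts. The first, known as \emph{Toda's reduction}, maps a quantified Boolean formula (QBF)
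\[
\Phi=Q_1x_1\cdots Q_dx_d\;F(x_1,\dots,x_d)
\]
to a random quantifier-free formula $F_0$ whose number of solutions is, with high probability, odd exactly when $\Phi$ is true. The second part removes the randomness. Both run in polynomial time when $d$ is constant, and the question that concerns us is the size of the formula that reaches the counter.

Fried and Yaron~\cite{FY} recently studied this size in detail. They isolated three sources of blow-up: the allocation of the error among the steps, the success probability of the hash function, and a union bound over the outer variables. The second disappears with a hash function of constant success probability~\cite{NRS,Gupta}, and the third then dominates. If $F$ has size $m$, the block $x_i$ has $n_i$ variables and the error is constant, their output has worst-case size of order
\begin{equation}\label{eq:old}
m\cdot\prod_{i=1}^{d-1}(n_1+\dots+n_i),
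\end{equation}
not counting the hash functions. For equal blocks and $n$ variables in total this is $\Theta(n^{d-1}m)$. They show that the union bound may be restricted to the distinct functions that the outer assignments induce, and argue that it is then tight. They conclude that the blow-up cannot be avoided when there are many such functions. They leave open an algorithmic treatment of the second part of the theorem.

Circuit complexity supports their conclusion. The number of copies of $F$ corresponds to the degree of a probabilistic polynomial over $GF(2)$ for the quantifier tree. The method of Kopparty and Srinivasan~\cite{KS} and Rossman and Srinivasan~\cite{RS} brings this degree down to $O(n_1\cdots n_{d-1})$, and results on the coin problem~\cite{OW,Amano,LSSTV,CHLT} show that for equal blocks it cannot be smaller. To our knowledge, no reduction in the literature improves polynomially on $n^{d-1}m$.

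In this work we go below this bound for matrices in conjunctive normal form (CNF). We keep the union bound, but change what is repeated. A CNF formula says that for every clause there is a true literal in it. We treat these two words as two further quantifiers, over $O(\log m)$ bits each. What remains under the quantifiers is a \emph{probe}, which inspects a single literal. The reduction repeats probes and never repeats $F$, and a sorting network answers all the probes together from one list of the literals of $F$. The size becomes $\Ot(m+n_1\cdots n_d)$.

We then turn to the second part of the theorem. The usual derandomization multiplies the size by at least the number of random bits. We merge it with the outermost round of repetitions, so that for equal blocks it costs only polylogarithmic factors. Finally, we ask whether the term $n^d$ could be lowered by spreading the work over many parity calls, and show that for a broad class of reductions it cannot.

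Our results are asymptotic. The hidden factors are large, and we report no implementation. For equal blocks and $m=\Ot(n)$ our randomized bound agrees with~\eqref{eq:old} up to these factors, and in that range the gain is only the removal of the randomness.

\subsection{Contributions}

For every constant $d\geq2$ we obtain the following.
\begin{enumerate}
\item A randomized reduction from QBF with a CNF matrix to one parity call of size $\Ot(m+n_1\cdots n_d\log(1/\epsilon))$, where $\epsilon$ is the error (Theorem~\ref{thm:main}). It has a refinement for formulas in which few variables share a clause with a later block (Proposition~\ref{prop:boundary}).
\item A deterministic reduction to one exact counting call, of size $\Ot(m+n^d)$ for CNF matrices and $\Ot(n^{d-1}m)$ for arbitrary circuits (Theorem~\ref{thm:det}).
\item A lower bound, tight up to polylogarithmic factors, for reductions that see the signs of the literals only through polynomially many adaptive parity calls (Theorem~\ref{thm:lower}).
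\end{enumerate}

\subsection{Organization}

Section~\ref{sec:summary} summarizes the results and Section~\ref{sec:prelim} collects the tools. The reduction is described in Section~\ref{sec:reduction}, analyzed in Section~\ref{sec:analysis}, and derandomized in Section~\ref{sec:det}. Section~\ref{sec:lower} contains the lower bound and Section~\ref{sec:conclusion} lists open questions. Two lemmas of Section~\ref{sec:lower} are proved in the appendices.

\section{Summary of Results}\label{sec:summary}

In this section $d\geq2$ and the error are constants, and we bound every block size by $n$.

\subsection{An Additive Blow-up}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
A QBF with $d$ blocks, $n$ variables and a CNF matrix of size $m$ reduces, with constant error, to the parity of the number of solutions of one 3-CNF formula of size $\Ot(m+n^d)$.
\end{theorem}

Up to polylogarithmic factors, the gain over $n^{d-1}m$ is $\min(m/n,\,n^{d-1})$. For example, a three-block formula with $\Theta(n^3)$ clauses of width three is mapped to a formula of size $\Ot(n^3)$ in place of $\Theta(n^5)$. Whenever $m\geq n^d$, the output is quasilinear in the input.

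\subsection{Removing the Randomness}

\begin{theorem}[Informal version of Theorem~\ref{thm:det}]
The same QBF can be decided deterministically from the exact number of solutions of one 3-CNF formula of size $\Ot(m+n^d)$. If the matrix is an arbitrary circuit, size $\Ot(n^{d-1}m)$ suffices.
\end{theorem}

The count also reveals how many assignments to $x_1$ make the rest of the formula true. For $d=2$ and $Q_2=\exists$ this reduces projected model counting to plain model counting.

\subsection{A Barrier for Oblivious Reductions}

We call a reduction \emph{oblivious} if it may inspect which variables occur in which clauses, but reaches the signs of the literals only through its parity calls. A call may contain copies of the matrix, and gates that read single signs.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
For every polynomial bound on the number of adaptive calls there are CNF matrices of polynomial size on which every oblivious reduction makes a call with $\Omt(n^{d-1})$ copies of the matrix or $\Omt(n^d)$ sign gates.
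\end{theorem}

So the union bound factor is forced on every oblivious reduction that works by copying, and the number of probes in our reduction is nearly optimal. Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{3.3cm}|p{2.5cm}|p{2.1cm}|p{5.4cm}}
\hline
\textbf{Setting} & \textbf{Fried--Yaron} & \textbf{This work} & \textbf{Lower bound}\\
\hline
CNF matrix, parity, randomized & order $n^{d-1}m$ & $\Ot(m+n^d)$ & $\Omt(n^{d-1})$ copies or $\Omt(n^d)$ sign gates, for oblivious reductions\\
\hline
CNF matrix, exact count, deterministic & left open & $\Ot(m+n^d)$ & exponent of $n$ optimal for constant width at least $\max(d,3)$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Cor.~\ref{cor:width})\\
\hline
Circuit matrix, exact count, deterministic & left open & $\Ot(n^{d-1}m)$ & none claimed\\
\hline
\end{tabular}
\caption{Worst-case size of the formula given to the counter, for equal blocks.}\label{tab:summary}
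\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Formulas and Circuits.}
Throughout, $\Phi=Q_1x_1\cdots Q_dx_d\,F$ with $d\geq2$ constant, $x_i\in\bits^{n_i}$, $n_i\geq1$ and $n=\sum_in_i$. The size of a CNF formula is its number of literal occurrences. Circuits have fan-in two, and their size counts gates and inputs. We write $m$ for the size of $F$. We assume that no clause is empty and that every variable occurs, so $n\leq m$. The number of solutions of $F$ is $\#F$. The Tseitin encoding turns a circuit of size $S$ into a 3-CNF formula of size $O(S)$ with the same number of solutions, so it is enough to construct circuits.

Logarithms are to base two, $[k]=\{1,\dots,k\}$, and $[\![\cdot]\!]$ is the truth value of a condition. The notation $\Ot$ hides factors polylogarithmic in $m+\log(1/\epsilon)$, and $\Omt$ hides a division by such factors. Constants may depend on $d$.

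\paragraph{The Sieve.}
We use the hash function of Naik, Regan and Sivakumar, with the parameters chosen in~\cite{FY}.

\begin{lemma}[\cite{NRS,FY}]\label{lem:sieve}
Let $b\geq1$. Let $\rho=(a_1,\dots,a_b,v)$ consist of independent uniform elements of $GF(2^{\lceil\log b\rceil+3})$, and for $x\in\bits^b$ let $h_\rho(x)=\langle\prod_ia_i^{x_i},v\rangle$, the inner product modulo $2$. Every nonempty $Y\subseteq\bits^b$ meets $h_\rho^{-1}(1)$ in an odd number of points with probability at least $7/16$.
\end{lemma}

The seed $\rho$ has $\Ot(b)$ bits. The map $(\rho,x)\mapsto h_\rho(x)$ takes $b$ multiplications in the field, so it has a circuit of size $\Ot(b)$.

\paragraph{Sampling by a Walk.}
The next lemma is the Chernoff bound for expander walks~\cite{Gillman}, applied to the 8-regular Margulis--Gabber--Galil expander on $\mathbb{Z}_{2^{r/2}}^2$~\cite{GG}. A step in this graph takes a constant number of additions. If $r$ is odd we add an unused bit.

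\begin{lemma}\label{lem:walk}
There is a constant $\gamma>0$ such that for all $r,k\geq1$ an explicit circuit of size $O(kr)$ maps a uniform seed of $r+O(k)$ bits to strings $\sigma_1,\dots,\sigma_k\in\bits^r$ with the following property. For every $f:\bits^r\to\bits$,
\[
\Pr\Bigl[\,\Bigl|\tfrac1k\textstyle\sum_jf(\sigma_j)-\Ex f\Bigr|>\tfrac18\Bigr]\leq2e^{-\gamma k}.
\]
\end{lemma}

\paragraph{Batched Lookups.}
Many memory accesses can be served together by sorting. This idea is familiar from quasilinear simulations of random access machines~\cite{GS}.

\begin{lemma}\label{lem:lookup}
An explicit circuit of size $(a+q)\,\ell\cdot\log^{O(1)}(a+q)$ takes an array of $a$ words of $\ell$ bits, together with $q$ addresses, and returns the corresponding word for every address that is in range.
\end{lemma}

\begin{proof}
Make one record for each array entry and one for each request. A record holds an address, its type, its original position and a word. Sort the records by address, with entries before requests in case of a tie. In one pass, overwrite the word of each request by the word of the record before it. Then sort by original position. Batcher's network~\cite{Batcher} sorts with $O((a+q)\log^2(a+q))$ comparators, each of size $O(\ell+\log(a+q))$.
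\end{proof}

\section{The Reduction: From Copies to Probes}\label{sec:reduction}

We first build a circuit with special \emph{leaf gates}, which evaluate the predicate under the innermost quantifier. Until they are removed, in Section~\ref{sec:share}, each leaf gate counts as one gate.

\subsection{Eliminating One Quantifier}

\begin{definition}
An \emph{estimator} for a predicate $V(x)$ is a circuit $E(\tau,x;y)$ with a \emph{seed} $\tau$, \emph{free inputs} $x$ and \emph{summed variables} $y$. Its \emph{value} is $U^\tau(x)=\bigoplus_yE(\tau,x;y)$. It has \emph{error} $\eta$ if $\Pr_\tau[U^\tau(x)\neq V(x)]\leq\eta$ for every $x$. Its size counts its gates, seed bits and summed variables, but not its free inputs.
\end{definition}

To add a bit $\beta$ to a parity we change the circuit at one point:
\begin{equation}\label{eq:plus}
\beta\oplus\bigoplus_yE(y)=\bigoplus_y\bigl(E(y)\oplus(\beta\wedge[\![y=0]\!])\bigr).
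\end{equation}
This also holds when $y$ is the empty string, for which $[\![y=0]\!]=1$.

\begin{lemma}\label{lem:step}
Let $E'$ be an estimator for $V'(x,x')$, where $x'\in\bits^b$, of size $S$ and seed length $s$. Suppose that for every $x$, with probability at least $15/16$ its value is correct for all $x'$ at once. Let $Q\in\{\exists,\forall\}$ and $0<\eta<1/2$. Then $V(x)=Qx'\,V'(x,x')$ has an estimator with error $\eta$ that contains $k=O(\log(1/\eta))$ copies of $E'$. Its size is $O(k)\cdot(S+\Ot(b))$ and its seed length is $s+\Ot(b)+O(k)$.
\end{lemma}

\begin{proof}
Put $\kappa=0$ if $Q=\exists$ and $\kappa=1$ if $Q=\forall$. Fix $x$ and let $Y=\{x':V'(x,x')\neq\kappa\}$, so that $V(x)=\kappa\oplus[\![Y\neq\emptyset]\!]$.

A \emph{trial} has a seed $\sigma=(\rho,\tau')$, made of a sieve and a seed for $E'$. It is the circuit
\[
H(\sigma,x;x',y')=h_\rho(x')\wedge\bigl(E'(\tau',x,x';y')\oplus(\kappa\wedge[\![y'=0]\!])\bigr),
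\]
of size $O(S)+\Ot(b)$. Let $W^\sigma(x)$ be its parity over $(x',y')$. If $\tau'$ is correct for all $x'$, then by~\eqref{eq:plus} $W^\sigma(x)$ is the parity of $|Y\cap h_\rho^{-1}(1)|$. Hence $\Pr[W^\sigma(x)=1]\leq1/16$ when $Y$ is empty. Otherwise Lemma~\ref{lem:sieve} gives $\Pr[W^\sigma(x)=1]\geq\frac{15}{16}\cdot\frac7{16}>\frac38$.

Next we take a vote. Let $\tau$ generate $\sigma_1,\dots,\sigma_k$ as in Lemma~\ref{lem:walk}, with $k=\lceil\gamma^{-1}\ln(2/\eta)\rceil$. For $u\in\bits^k$ put $G(u)=\kappa\oplus[\![\sum_ju_j\geq k/5]\!]$. Since $\frac1{16}+\frac18<\frac15<\frac38-\frac18$, the bit
\begin{equation}\label{eq:vote}
U^\tau(x)=G\bigl(W^{\sigma_1}(x),\dots,W^{\sigma_k}(x)\bigr)
\end{equation}
equals $V(x)$ with probability at least $1-\eta$. It is the value of
\[
E(\tau,x;u,y_1,\dots,y_k)=G(u)\wedge\bigwedge_{j=1}^k\bigl(H(\sigma_j,x;y_j)\oplus(\neg u_j\wedge[\![y_j=0]\!])\bigr).
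\]
Indeed, by~\eqref{eq:plus} the parity of the $j$-th factor over $y_j$ is $[\![W^{\sigma_j}(x)=u_j]\!]$, so only one $u$ contributes. The walk, the function $G$ and the zero tests together cost $O(k)$ times the size of $H$.
\end{proof}

\subsection{The Matrix as Two More Quantifiers}

Let $F$ be in CNF. Name its clauses, and separately its literal occurrences, by strings of $\lceil\log m\rceil$ bits. For $x=(x_1,\dots,x_d)$ the \emph{probe} $R(x,c,p)$ is true in exactly two cases: if $c$ names no clause, or if $p$ names a literal occurrence that lies in the clause $c$ and is true under $x$. Then
\begin{equation}\label{eq:probe}
F(x)=\forall c\,\exists p\;R(x,c,p).
\end{equation}
Thus $\Phi$ becomes a formula with $d+2$ blocks and matrix $R$, and our leaf gates compute $R$.

\subsection{Answering All Probes Together}\label{sec:share}

\begin{lemma}\label{lem:share}
Let $\mathcal C$ be a circuit of size $S$ with leaf gates for $R$. Suppose that each of the $d+2$ arguments of each leaf gate is a run of consecutive inputs of $\mathcal C$. Then an equivalent circuit with the same inputs, no leaf gates and size $\Ot(m+S)$ can be built in polynomial time.
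\end{lemma}

\begin{proof}
Hardwire an array with one word for each literal occurrence. The word records its clause, its sign, the block $i$ of its variable, and the offset $o$ of the variable in that block. One use of Lemma~\ref{lem:lookup} delivers to each leaf gate the word at its argument $p$.

For a given leaf gate, let $a_1,\dots,a_d$ be the positions among the inputs of $\mathcal C$ at which its arguments $x_1,\dots,x_d$ begin. These are constants. The gate needs the input at position $a_i+o$, an address that is computed with polylogarithmically many gates. A second use of Lemma~\ref{lem:lookup}, whose array is the list of inputs of $\mathcal C$, delivers all these bits.

The value of $R$ now follows from the bit, the sign, a comparison of the recorded clause with $c$, and range checks on $c$ and $p$. The results of the lookups are ignored when $p$ is out of range. There are at most $S$ leaf gates and $S$ inputs, which gives the size. The leaf gates read only inputs, so the new circuit is acyclic.
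\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

Put $D=d+2$, and let $Q_{d+1}x_{d+1}$ and $Q_{d+2}x_{d+2}$ be the quantifiers $\forall c$ and $\exists p$ of~\eqref{eq:probe}, so that $n_{d+1}=n_{d+2}=\lceil\log m\rceil$. Let $V_{D+1}=R$ and $V_i=Q_ix_i\,V_{i+1}$. Then $V_i$ is a predicate of $x_1,\dots,x_{i-1}$, and $V_1$ is the truth value of $\Phi$.
\begin{enumerate}
\item Set $\eta_1=\epsilon$, and $\eta_i=2^{-n_{i-1}}/16$ for $2\leq i\leq D$.
\item Let $E_{D+1}$ be a single leaf gate. For $i=D,\dots,1$, apply Lemma~\ref{lem:step} to $E_{i+1}$ to obtain an estimator $E_i$ for $V_i$ with error $\eta_i$. Write $H_i$ for its trial and $k_i$ for its number of trials.
\item Fix the seed of $E_1$ at random.
\item Remove the leaf gates by Lemma~\ref{lem:share}, and output the Tseitin encoding $F_0$.
\end{enumerate}

If $F$ is an arbitrary circuit we take $D=d$ and $V_{d+1}=F$ instead, and in the last step replace every leaf gate by a copy of $F$. We call this the \emph{copying version}.

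\paragraph{Relation to Prior Work.}
Taking a vote at every level, so that a level pays only for the fan-in directly above it, is the method of~\cite{KS,RS}. The copying version is a uniform form of their construction, and we do not claim its bound as new. What we add is the use of~\eqref{eq:probe} and Lemma~\ref{lem:share} inside Toda's reduction. Their method matters here: with a union bound over all outer variables, the quantifier $\exists p$ would cost a further factor of $n$.

\section{Analysis of the Reduction}\label{sec:analysis}

\subsection{Error and Formula Size}

\begin{theorem}\label{thm:main}
Let $d\geq2$ be constant. Given a QBF $\Phi$ with block sizes $n_1,\dots,n_d$ and a CNF matrix of size $m$, and given $0<\epsilon<1/2$, a randomized algorithm computes, in time polynomial in $m$ and $\log(1/\epsilon)$, a 3-CNF formula $F_0$ of size
\[
\Ot\bigl(m+n_1n_2\cdots n_d\log(1/\epsilon)\bigr).
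\]
With probability at least $1-\epsilon$, the parity of $\#F_0$ is the truth value of $\Phi$.
\end{theorem}

\begin{proof}
The estimator $E_{D+1}$ never errs. For $i<D$ the error of $E_{i+1}$ is $2^{-n_i}/16$, so a union bound over $x_i$ gives the hypothesis of Lemma~\ref{lem:step}. Hence $E_1$ has error $\epsilon$. The last step of the algorithm does not change the number of solutions.

We have $k_1=O(\log(1/\epsilon))$ and $k_i=O(n_{i-1})$ for $i\geq2$. The sizes satisfy $|H_i|=O(|E_{i+1}|)+\Ot(n_i)$ and $|E_i|=O(k_i|H_i|)$. By downward induction on $i$,
\begin{equation}\label{eq:sizes}
|H_i|=\Ot(n_in_{i+1}\cdots n_D),\qquad\text{and $H_i$ has $k_{i+1}\cdots k_D$ leaf gates.}
\end{equation}
The last two block sizes are logarithmic, so $|E_1|=\Ot(n_1\cdots n_d\log(1/\epsilon))$.

The $i$-th argument of a leaf gate is the copy of $x_i$ that is summed in the enclosing copy of $H_i$. Order the inputs so that each such copy is consecutive. Then Lemma~\ref{lem:share} applies and gives the stated size.
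\end{proof}

Equation~\eqref{eq:sizes} holds for the copying version as well, which therefore uses $O(n_1\cdots n_{d-1}\log(1/\epsilon))$ copies of $F$.

\begin{remark}
The theorem extends to AND/OR formulas of any constant depth $t$ over literals. Make the formula layered, and quantify over a path $c_1,\dots,c_t$ from the root $c_0$, universally below an AND and existentially below an OR. If some $c_j$ is not a child of $c_{j-1}$, then for the first such $j$ the probe returns $1$ if $c_j$ is universal and $0$ otherwise. If the path is valid, it returns the value of the literal $c_t$. A probe again takes a constant number of lookups.
\end{remark}

\subsection{Boundary Variables}

Fried and Yaron observe that the union bound need only count the outer variables that share a clause with an inner variable. This saving combines with ours. Let $F_i$ consist of the clauses whose innermost variable lies in $x_i$. Let $b_i$ be one more than the number of variables of $x_i$ that occur in $F_{i+1},\dots,F_d$.

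\begin{proposition}\label{prop:boundary}
In Theorem~\ref{thm:main} the size can be taken to be $\Ot\bigl(m+\log(1/\epsilon)\sum_{i=1}^db_1\cdots b_{i-1}\,n_i\bigr)$.
\end{proposition}

\begin{proof}
Put $V'_{d+1}=1$ and $V'_i=Q_ix_i\,(F_i\wedge V'_{i+1})$. Since $F_i$ contains no variable of a later block, $V'_1$ is the truth value of $\Phi$. By~\eqref{eq:probe} and two uses of Lemma~\ref{lem:step}, $F_i$ has an estimator with error $2^{-n_i}/32$ and size $\Ot(n_i)$. Conjoin it, over disjoint summed variables, with a recursively built estimator for $V'_{i+1}$ with error $2^{-b_i}/32$. The value of the conjunction is the product of the two values.

Free inputs are read only by leaf gates. So for every seed the value of the second estimator, like $V'_{i+1}$ itself, depends on fewer than $b_i$ fixed variables of $x_i$. The conjunction is therefore correct for all $x_i$ with probability at least $15/16$, and Lemma~\ref{lem:step} applies to it. The sizes obey $S_i=O(b_{i-1})(S_{i+1}+\Ot(n_i))$, with $b_0=\log(1/\epsilon)$. Finally apply Lemma~\ref{lem:share} once for each $F_i$.
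\end{proof}

\section{Removing the Randomness}\label{sec:det}

The standard derandomization sums over all seeds. For this the parity must first be lifted to a count that is $0$ or $1$ modulo a large power of two, which multiplies the size by at least the seed length~\cite{Toda,BT}. We avoid multiplying this cost by the cost of the vote~\eqref{eq:vote}. In the Fourier basis the vote is a weighted sum of signs of \emph{single} counts, and each sign can be lifted directly.

The binomial expansion that we use for the lifting is familiar from divisibility theorems of Ax--Katz type~\cite{Wilson}. The closest earlier work is that of Chan and Williams~\cite{CW}, who derandomize the probabilistic polynomials for sums of ANDs with no asymptotic loss, by small-bias sets and modulus amplification. That one call of polynomial size suffices is due to Toda and Watanabe~\cite{TW}. Our contribution is the size.

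\begin{theorem}\label{thm:det}
Let $d\geq2$ be constant, and let $\Lambda$ be the number of assignments to $x_1$ that satisfy $Q_2x_2\cdots Q_dx_d\,F$. A deterministic polynomial-time algorithm computes a 3-CNF formula $F_0$ such that $\Lambda$, and hence the truth value of $\Phi$, is obtained from $\#F_0$ in polynomial time. The size of $F_0$ is
\begin{enumerate}
\item $\Ot(m+n\cdot n_2\cdots n_d)$ if $F$ is in CNF;
\item $\Ot(n\cdot n_2\cdots n_{d-1}\cdot m)$ if $F$ is an arbitrary circuit.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the estimator $E_2$ of Section~\ref{sec:algorithm}, from the copying version in the second case. Write $H=H_2$ and $k=k_2=O(n_1)$, and let $U^\tau$ and $G$ be as in~\eqref{eq:vote}. By Lemma~\ref{lem:step} the seed length is $s=\sum_{i\geq2}(\Ot(n_i)+O(k_i))=\Ot(n)$. Define the integer
\[
X=\sum_{x_1}\sum_{\tau\in\bits^s}U^\tau(x_1).
\]
The error of $E_2$ is $2^{-n_1}/16$, so $|2^{-s}X-\Lambda|\leq1/16$, and it suffices to find $X$. Put $\pi=k+s+n_1+1=\Ot(n)$. Since $0\leq2^kX<2^\pi$, it suffices to find $2^kX$ modulo $2^\pi$.

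\medskip\noindent\textbf{Step 1 (the vote as a sum of signs).}
For $v\in\bits^k$ let $T=T(x_1,\tau,v)$ be the number of pairs $(j,y)$ with $j\in[k]$, $v_j=1$ and $H(\sigma_j,x_1;y)=1$. Then $T\equiv\sum_jv_jW^{\sigma_j}(x_1)\pmod2$. Summing over $v$ first shows that
\[
2^k\,U^\tau(x_1)=\sum_{u,v\in\bits^k}G(u)\,(-1)^{u\cdot v}\,(-1)^{T}.
\]

\noindent\textbf{Step 2 (lifting a sign).}
We have $(-1)^T=(1-2)^T\equiv\sum_{a=0}^{\pi-1}\binom Ta(-2)^a\pmod{2^\pi}$. Let $\lambda(u,v,a)\in\{0,\dots,2^\pi-1\}$ be the residue of $(-1)^{u\cdot v}(-2)^a$. Then
\begin{equation}\label{eq:lift}
2^kX\equiv\sum_{x_1,\tau,u,v}\ \sum_{a=0}^{\pi-1}G(u)\,\lambda(u,v,a)\binom{T(x_1,\tau,v)}{a}\pmod{2^\pi}.
\end{equation}

\noindent\textbf{Step 3 (the circuit).}
The inputs are $x_1,\tau,u,v,a$, a $\pi$-bit integer $z$, and $\pi$ \emph{slots}, each holding a pair $(j,y)$. The circuit accepts when all of the following hold:
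\begin{itemize}
\item $G(u)=1$, $a<\pi$ and $z<\lambda(u,v,a)$;
\item each of the first $a$ slots satisfies $j\in[k]$, $v_j=1$ and $H(\sigma_j,x_1;y)=1$;
\item the first $a$ slots are in strictly increasing lexicographic order, and the others are zero.
\end{itemize}
For fixed $x_1,\tau,u,v,a$ with $G(u)=1$ and $a<\pi$, there are $\lambda(u,v,a)$ choices of $z$ and $\binom Ta$ choices of the slots. So the number of solutions is the right-hand side of~\eqref{eq:lift}.

\medskip\noindent\textbf{Step 4 (the size).}
The strings $\sigma_1,\dots,\sigma_k$ are generated once, with $O(k|H|)$ gates. Lemma~\ref{lem:lookup} delivers $(\sigma_j,v_j)$ to every slot with $\Ot((k+\pi)|H|)$ gates. Each slot has one copy of $H$ and $\Ot(|H|)$ further gates. The first condition takes $\Ot(\pi)$ gates. By~\eqref{eq:sizes} the total is $\Ot(n\cdot n_2\cdots n_d)$.

The arguments of every leaf gate are $x_1$ and parts of the $y$ of its slot, all of which are inputs. In the first case Lemma~\ref{lem:share} therefore finishes the proof. In the second case there are $\pi k_3\cdots k_d=\Ot(n\cdot n_2\cdots n_{d-1})$ leaf gates. We replace each by a copy of $F$, and use $n_d\leq m$.
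\end{proof}

\begin{corollary}\label{cor:width}
Let $d\geq2$ and $w\geq\max(d,3)$ be constants. QBF with $d$ blocks, $n$ variables and clauses of width at most $w$ reduces deterministically to one model count of size $\Ot(n^w)$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no deterministic polynomial-time reduction achieves size $O(n^{w'})$ for a constant $w'<w$.
\end{corollary}

\begin{proof}
After duplicate clauses are removed we have $m=O(n^w)$, and Theorem~\ref{thm:det} applies. Dell and van Melkebeek~\cite{DvM} show that for $w\geq3$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no deterministic polynomial-time algorithm decides $w$-SAT on $n$ variables by sending $n^{w-\Omega(1)}$ bits to an oracle, whatever the oracle. Adding $d-1$ dummy blocks makes $w$-SAT a special case of our problem.
\end{proof}

For these formulas the worst case of~\eqref{eq:old} is $\Theta(n^{w+d-1})$.

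\section{A Barrier for Oblivious Reductions}\label{sec:lower}

Fried and Yaron shrink the largest call by sending the outermost repetitions to the counter separately. One might hope that many more calls, chosen adaptively, would do the same for the inner repetitions. We show that they do not.

\begin{definition}
The \emph{skeleton} of a QBF with a CNF matrix is the formula with the signs of its literals erased. An \emph{oblivious reduction} is a randomized procedure, with no bound on its running time, that is given the skeleton and makes adaptive calls. A call is a circuit, and the answer is the parity of its number of solutions. Besides ordinary gates the circuit may contain \emph{copies}, which evaluate $F$ on their input wires, and \emph{sign gates}, which return the sign of the literal occurrence named on their input wires, or $0$ if there is none. The reduction must output the truth value with probability at least $3/4$ for every choice of the signs.
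\end{definition}

The reduction of~\cite{FY} modulo $2$, with its boundary-variable bound and its separate calls, is oblivious and uses no sign gates. Ours is oblivious and uses no copies, since a probe needs one sign gate.

\begin{theorem}\label{thm:lower}
Fix integers $d\geq2$ and $a\geq1$. For every large $n$ there is a skeleton with $d$ blocks, at most $n$ variables and size $n^d\leq m\leq n^{O(1)}$ with the following property. Every oblivious reduction for it that makes at most $n^a$ calls makes, on some run, a call with $K$ copies and $P$ sign gates where
\[
nK+P\;\geq\;n^d/\log^{O(1)}n .
\]
The constants depend on $d$ and $a$.
\end{theorem}

One call attains the bound at both ends: Theorem~\ref{thm:main} has $K=0$ and $P=\Ot(n^d)$, and the copying version has $P=0$ and $K=O(n^{d-1})$. On this skeleton our output has size $\Ot(m)$, while an oblivious reduction that only writes out copies needs size $\Omt(n^{d-1}m)$.

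\paragraph{Relation to Prior Work.}
For one call and matrices of unrestricted size, the bound on $K$ follows from known results. Shallow formulas detect a small bias in a coin~\cite{OW,Amano}, and polynomials of low degree over $GF(2)$ do not~\cite{LSSTV,CHLT}. This argument fails for many calls, because polynomially many samples reveal the bias. We therefore use an OR of XORs of coin problems. Its analysis combines the two theorems below in the manner of the block composition method~\cite{Sherstov,SZ}. Fortnow~\cite{Fortnow} has used the first of them for a different purpose, a new proof of Toda's theorem.

\begin{theorem}[{Chattopadhyay et al.~\cite[Theorem~1.1]{CHLLTV}}]\label{thm:xor}
Let $\ell$ be odd and let $y^1,\dots,y^\mu$ be independent and uniform in $\bits^\ell$. Every polynomial $f$ over $GF(2)$ of degree at most $B$ satisfies
\[
\bigl|\Ex\,(-1)^{f(y^1,\dots,y^\mu)+\Maj(y^1)+\dots+\Maj(y^\mu)}\bigr|\leq(2B/\sqrt\ell)^\mu.
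\]
\end{theorem}

\begin{theorem}[Nisan and Szegedy~\cite{NS}]\label{thm:or}
A real polynomial that is within $1/3$ of the OR function at every point of $\bits^N$ has degree $\Omega(\sqrt N)$.
\end{theorem}

In the rest of the paper $k$ is a large power of two, and \emph{negligible} means $k^{-\omega(1)}$. Put $L=k^{2d+1}$, and let $\delta$ be the power of two with $k^{-d}\log^2k\leq\delta<2k^{-d}\log^2k$. The \emph{bias} of $z\in\bits^L$ is its fraction of ones minus $1/2$. Set $\chi(z)=1$ if $(-1)^d$ times the bias is at least $\delta$, and $\chi(z)=0$ if it is at most $-\delta$. Otherwise $\chi(z)$ is undefined. Complementing $z$ flips $\chi(z)$.

\subsection{The Hard Formulas}

We need a version of the formulas of~\cite{OW,Amano} in which the positions that a leaf reads are computed by a circuit of quasilinear size. Limaye et al.~\cite{LSSTV} derandomize these formulas with designs. We use random polynomials instead.

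Let $\mathbb F=GF(2^{k\log L})$, and read $\xi\in\mathbb F$ as a list of $k$ addresses $\xi[1],\dots,\xi[k]\in[L]$. Let $M=\lceil2^k\ln2\rceil$, and let $\mathcal X\subseteq\mathbb F$ consist of the binary representations of $0,\dots,M-1$. Let $J=\log^2k$. For each $\vec\jmath=(j_1,\dots,j_{d-1})\in[k]^{d-1}$ draw, independently and uniformly, a polynomial $g_{\vec\jmath}$ over $\mathbb F$ in $d$ variables, of degree less than $J$ in each. For $z\in\bits^L$ define
\begin{equation}\label{eq:tree}
A_{d+1}=z_{\xi[j_d]}\ \text{ with }\ \xi=g_{\vec\jmath}(\zeta_1,\dots,\zeta_d),\qquad
A_i=\exists\zeta_i\in\mathcal X\ \forall j_i\in[k]\ \neg A_{i+1}\quad(1\leq i\leq d).
\end{equation}
Then $A_1=A_1(z)$ is a sentence. Each level magnifies a small bias by a factor of order $k$, which gives the following lemma. Its proof is in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
Whenever $\chi(z)$ is defined, $\Pr_g[A_1(z)\neq\chi(z)]$ is negligible, uniformly in $z$.
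\end{lemma}

Put $N=k^{5a}$ and $r=\log N+1$. For a family $\mathbf z$ of strings $z^{p,q}\in\bits^L$, indexed by $p\in[N]$ and $q\in[r]$, define
\[
\Psi(\mathbf z)=\exists p\in[N]\ \ \exists u\in\bits^r\text{ of odd weight}\ \ \bigwedge_{q\in[r]}A_1(z^{p,q}\oplus\bar u_q).
\]
Here $z\oplus\bar u_q$ is $z$ if $u_q=1$ and its complement if $u_q=0$. If $A_1$ agrees with $\chi$ on all the strings and their complements, then the $q$-th conjunct says that $\chi(z^{p,q})=u_q$, and so
\begin{equation}\label{eq:orxor}
\Psi(\mathbf z)=\bigvee_{p\in[N]}\ \bigoplus_{q\in[r]}\chi(z^{p,q}).
\end{equation}

\begin{lemma}\label{lem:cnf}
The sentence $\Psi$ for odd $d$, and $\neg\Psi$ for even $d$, is equivalent to a QBF with $d$ blocks, at most $k\log^{O(1)}k$ variables, and a CNF matrix $F$ of size between $L$ and $k^{O(1)}$. Its skeleton depends on neither $\mathbf z$ nor $g$. For fixed $g$, the answer to a call with $K$ copies and $P$ sign gates is a polynomial in $\mathbf z$ over $GF(2)$ of degree at most $kK+P$.
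\end{lemma}

\begin{proof}
Give the $q$-th conjunct its own variable $\zeta_1^q$, replace the conjunction by $\forall q$, and push the negations inward. This gives $d$ alternating blocks
\[
(p,u,\zeta_1^1,\dots,\zeta_1^r),\quad(q,j_1,\zeta_2),\quad(j_2,\zeta_3),\quad\dots,\quad(j_{d-1},\zeta_d).
\]
For the sentence named in the lemma the last block is existential, and it is followed by $\forall j_d\,\neg A_{d+1}$. This condition says that $z^{p,q}_{\xi[j]}\neq u_q$ for all $j\in[k]$, where $\xi=g_{\vec\jmath}(\zeta_1^q,\zeta_2,\dots,\zeta_d)$. Encode the variables in binary, and decode every out-of-range string to a fixed value in the range. We add auxiliary variables to the last block, and use three kinds of clauses.
\begin{enumerate}
\item There are $J^dk\log L$ auxiliary variables for the coefficients of $g_{\vec\jmath}$. For each of them and each value of $\vec\jmath$, one clause forces the correct bit when $\vec\jmath$ has that value.
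\item Tseitin clauses describe a circuit that decodes the variables and computes $u_q$ and $\xi$. Multiplication in $\mathbb F$ has circuits of quasilinear size~\cite{vzGG}, and $O(J^d)$ multiplications suffice. So the circuit has size $k\log^{O(1)}k$.
\item For each $j\in[k]$ and $(p_0,q_0,s)\in[N]\times[r]\times[L]$, one clause says that if $(p,q,\xi[j])=(p_0,q_0,s)$, then the variable that carries $u_q$ differs from $z^{p_0,q_0}_s$.
\end{enumerate}
The first two kinds determine the auxiliary variables, and the third expresses the condition. The polynomials $g$ affect only one sign in each clause of the first kind, and $\mathbf z$ affects only one sign in each clause of the third kind. The claims on the skeleton, the variables and the size follow.

Now fix $g$. Under any assignment to the variables of $F$, at most $k$ clauses of the third kind have a true premise. So a copy is evaluated by reading at most $k$ bits of $\mathbf z$, and a sign gate by reading at most one. On each of its inputs the circuit of a call is therefore a decision tree in $\mathbf z$ of depth at most $kK+P$, and hence a polynomial of at most that degree. The answer is the sum of these polynomials over $GF(2)$.
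\end{proof}

\subsection{The Hard Distributions}

Theorem~\ref{thm:xor} concerns uniform strings, whose bias is too often close to zero for Lemma~\ref{lem:tree}. We open a gap by summing shifted copies of the majority function. The sum telescopes to the difference of two well separated distributions. The proof is in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
There are distributions $\nu_0,\nu_1$ on $\bits^L$ with the following properties.
\begin{enumerate}
\item For $z\sim\nu_c$ we have $\chi(z)=c$, except with negligible probability.
\item Let $c_1,\dots,c_\mu$ be independent uniform bits, and draw $z^i\sim\nu_{c_i}$ independently. Every polynomial $f$ over $GF(2)$ of degree at most $B$ satisfies
\[
\bigl|\Ex\,(-1)^{f(z^1,\dots,z^\mu)+c_1+\dots+c_\mu}\bigr|\leq(128\,\delta B)^\mu .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose a power of two $k\leq n$ with $k\geq n/\log^{O(1)}n$ for which the skeleton of Lemma~\ref{lem:cnf} has at most $n$ variables. For large $n$ we have $n\leq k^2$. Hence $m\geq L\geq n^d$, and the number of calls is at most $t=k^{2a}$. Put $B=1/(256\,\delta)$. Suppose that every call on every run has $kK+P\leq B$. We derive a contradiction, which proves the theorem because $k\leq n$ and $B\geq k^d/(512\log^2k)$.

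Given $c\in\bits^N$, draw an instance as follows. For each $p$ choose bits $c_{p,1},\dots,c_{p,r}$ uniformly subject to $\bigoplus_qc_{p,q}=c_p$. Draw $z^{p,q}\sim\nu_{c_{p,q}}$ and $g$ independently. Let $\Gamma(c)$ be the probability that the reduction declares $\Psi$ true, where for even $d$ we negate its output. There are only $k^{O(1)}$ strings, so Lemma~\ref{lem:tree}, the first part of Lemma~\ref{lem:gap} and~\eqref{eq:orxor} give
\begin{equation}\label{eq:close}
|\Gamma(c)-\mathrm{OR}(c)|\leq1/4+o(1)\qquad\text{for every }c.
\end{equation}

Fix $g$ and the coins of the reduction. By Lemma~\ref{lem:cnf} its output is a decision tree of depth at most $t$ whose queries are polynomials in $\mathbf z$ of degree at most $B$. The indicator of a leaf is a product of factors $(1\pm(-1)^f)/2$, and there are at most $2^t$ leaves. So the output is a real combination of functions $(-1)^f$ with $\deg f\leq B$, whose coefficients have absolute values summing to at most $2^t$.

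For nonempty $S\subseteq[N]$ consider the Fourier coefficient $\widehat\Gamma(S)=\Ex_c[\Gamma(c)(-1)^{\sum_{p\in S}c_p}]$. When $c$ is uniform, all the bits $c_{p,q}$ are independent and uniform. Fix the strings with $p\notin S$, and apply the second part of Lemma~\ref{lem:gap} to the other $r|S|$ strings. After averaging over everything that was fixed, we get
\[
|\widehat\Gamma(S)|\leq2^t\,2^{-r|S|}=2^t(2N)^{-|S|}.
\]
There are at most $N^s$ sets of size $s$, so
\[
\sum_{|S|>t+5}|\widehat\Gamma(S)|\leq2^t\sum_{s>t+5}2^{-s}=\frac1{32}.
\]
By~\eqref{eq:close}, the terms of degree at most $t+5$ approximate OR within $1/4+1/32+o(1)<1/3$. Since $t+5=o(\sqrt N)$, this contradicts Theorem~\ref{thm:or}. \qed

\section{Conclusion}\label{sec:conclusion}

For a constant number of blocks, the union bound in Toda's reduction forces many repetitions on every oblivious reduction, even one that makes polynomially many calls. For a CNF matrix, however, a repetition need not contain the matrix. It is enough to repeat probes and to serve them from a single list of literals, and with an exact counter this can be done without randomness.

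Three questions remain. We do not know whether an additive bound holds when the matrix is an arbitrary circuit. A Tseitin encoding does not help, as it enlarges the innermost block to about $m$ variables. We also do not know whether sparse CNF matrices admit a reduction of size $n^{d-\Omega(1)}$, since Theorem~\ref{thm:lower} concerns dense matrices, oblivious reductions and parity calls only. Finally, it is an experimental question whether a model counter handles one sorting network better than many copies of a formula.

\appendix

\section{Detecting a Small Bias: Full Proof}\label{app:tree}

We prove Lemma~\ref{lem:tree}. The following estimate is known~\cite{EGLNV}, and we include its short proof.

\begin{lemma}\label{lem:wise}
If $M$ events are $J$-wise independent and each has probability $\rho$, then the probability that none occurs is within $e^{1-J/6}+2^{-J}$ of $(1-\rho)^M$.
\end{lemma}

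\begin{proof}
Suppose first that $M\rho\leq J/6$. By the Bonferroni inequalities, both numbers lie between the same inclusion--exclusion sums of orders $J-1$ and $J$. These sums differ by $\binom MJ\rho^J\leq(eM\rho/J)^J\leq2^{-J}$. Otherwise apply this to the first $\lfloor J/(6\rho)\rfloor$ events. It follows that both numbers are at most $e^{1-J/6}+2^{-J}$.
\end{proof}

\noindent\textbf{Step 1 (the recurrence).}
Fix $z$ and values of $\zeta_1,j_1,\dots,\zeta_{i-1},j_{i-1}$. Then $A_i$ is a function of the polynomials $g_{\vec\jmath}(\zeta_1,\dots,\zeta_{i-1},\cdot)$ whose index begins with $j_1,\dots,j_{i-1}$. These polynomials are independent and uniform. So $\Pr_g[A_i=1]$ does not depend on the fixed values, and we write it as $1/2+\beta_i$. In particular $\beta_{d+1}$ is the bias of $z$.

Substituting any $J$ distinct values for $\zeta_i$ gives $J$ independent uniform families of polynomials, since a Vandermonde matrix is invertible. For a fixed $\zeta_i$, the $k$ values of $j_i$ select disjoint subfamilies if $i<d$, and disjoint parts of a uniform field element if $i=d$. Hence the $M$ events ``$\forall j_i\,\neg A_{i+1}$'', one for each $\zeta_i\in\mathcal X$, are $J$-wise independent, and each has probability $\rho=2^{-k}(1-2\beta_{i+1})^k$.

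For every $\rho\in[0,1]$ we have $0\leq e^{-M\rho}-(1-\rho)^M\leq1/M$ and $0\leq2^{-2^k\rho}-e^{-M\rho}\leq\rho\,2^{-2^k\rho}\leq2^{-k}$. Together with Lemma~\ref{lem:wise} this shows that, up to a negligible error that does not depend on $z$,
\[
\beta_i=\psi(\beta_{i+1}),\qquad\text{where}\qquad\psi(\beta)=\tfrac12-2^{-(1-2\beta)^k}.
\]

\noindent\textbf{Step 2 (the inner levels).}
The function $\psi$ is decreasing on $[-1/2,1/2]$, and $\psi(0)=0$. Let $0<\beta\leq1/(2k)$ and $y=k\beta$. Then $(1-2\beta)^k\leq e^{-2y}\leq1-y$ and $(1+2\beta)^k\geq1+2y$, so
\[
\psi(\beta)\leq\frac{1-2^{y}}2\leq-\frac y4,\qquad\psi(-\beta)\geq\frac{1-2^{-2y}}2\geq\frac y2 .
\]
Thus if $|\beta_{i+1}|\geq\beta$ with $\delta\leq\beta\leq1/(2k)$, then $\beta_i$ has the opposite sign and $|\beta_i|\geq k\beta/5$. Here the change from $4$ to $5$ absorbs the negligible error. We start from $|\beta_{d+1}|\geq\delta$. Since $\delta(k/5)^{d-2}\leq1/(2k)$, we may apply this $d-1$ times, and we obtain
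\[
k|\beta_2|\geq k\delta(k/5)^{d-1}\geq5^{1-d}\log^2k .
\]
The sign of $\beta_2$ is that of $(-1)^{d-1}\beta_{d+1}$.

\medskip\noindent\textbf{Step 3 (the outermost level).}
If $\chi(z)=0$ then $\beta_2>0$, so $(1-2\beta_2)^k\leq e^{-2k\beta_2}$ is negligible, and so is $\Pr[A_1=1]$. If $\chi(z)=1$ then $\beta_2<0$, so $2^{-(1-2\beta_2)^k}\leq2^{-2k|\beta_2|}$ is negligible, and so is $\Pr[A_1=0]$. \qed

\section{Opening a Gap: Full Proof}\label{app:gap}

We prove Lemma~\ref{lem:gap} for even $d$. For odd $d$ exchange $\nu_0$ and $\nu_1$, which does not affect the second property.

\medskip\noindent\textbf{Step 1 (the distributions).}
Let $\ell=L/2+1$, which is odd, and let $Y$ be the weight of a uniform string of length $\ell$. For integers $s$ define
\[
\varphi(s)=(-1)^{[\![s>\ell/2]\!]}\Pr[Y=s],\qquad
\theta(s)=\sum_{s'\leq s}\varphi(s')=\min\bigl(\Pr[Y\leq s],\Pr[Y>s]\bigr).
\]
The function $\theta$ is nonnegative and supported on $\{0,\dots,L/2\}$, and $\theta(L/4)=1/2$. Since $|\varphi|\leq1/\sqrt\ell$, we have $\theta(s)\geq1/4$ whenever $|s-L/4|\leq\sqrt\ell/4$. Hence $Z=\sum_s\theta(s)\geq\sqrt\ell/16$.

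Put $\Delta=2\delta L$, an integer that is at most $L/4$. Draw $s$ with probability $\theta(s)/Z$. The distribution $\nu_0$ then outputs a uniform string of weight $s+L/4-\Delta$, and $\nu_1$ outputs a uniform string of weight $s+L/4+\Delta$.

\medskip\noindent\textbf{Step 2 (the gap).}
Under $\nu_c$ we have $\chi(z)=c$ unless $|s-L/4|>\delta L$. For such $s$, Hoeffding's inequality gives $\theta(s)\leq e^{-2\delta^2L}\leq e^{-2k}$. Their total probability is at most $Le^{-2k}/Z$, which is negligible.

\medskip\noindent\textbf{Step 3 (telescoping).}
The signed measure $\nu_0-\nu_1$ gives the strings of weight $v$ the total mass
\[
\frac{\theta(v-L/4+\Delta)-\theta(v-L/4-\Delta)}Z=\frac1Z\sum_{o=L/4-\Delta}^{L/4+\Delta-1}\varphi(v-o).
\]
Each of these $2\Delta$ values of $o$ lies between $0$ and $L-\ell$. Define a random map $\iota:\bits^\ell\to\bits^L$ as follows. Choose one of these values $o$ uniformly, append $o$ ones and $L-\ell-o$ zeros, and apply a uniform permutation of the coordinates. For uniform $y\in\bits^\ell$ and every function $\phi:\bits^L\to\mathbb R$ we then have
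\[
\tfrac12\bigl(\Ex_{\nu_0}\phi-\Ex_{\nu_1}\phi\bigr)=\frac\Delta Z\;\Ex_{\iota,y}\bigl[(-1)^{\Maj(y)}\phi(\iota(y))\bigr].
\]
Indeed, both sides integrate $\phi$ against a signed measure that is invariant under permutations of the coordinates, and the two measures give each weight the same mass.

\medskip\noindent\textbf{Step 4 (the correlation).}
Applying this identity to each of the $\mu$ strings gives
\[
\Ex\,(-1)^{f(z^1,\dots,z^\mu)+\sum_ic_i}=\Bigl(\frac\Delta Z\Bigr)^{\mu}\,\Ex\,(-1)^{f(\iota_1(y^1),\dots,\iota_\mu(y^\mu))+\sum_i\Maj(y^i)}.
\]
For fixed $\iota_1,\dots,\iota_\mu$ the substitution does not raise the degree of $f$. By Theorem~\ref{thm:xor}, the absolute value is at most
\[
\Bigl(\frac\Delta Z\cdot\frac{2B}{\sqrt\ell}\Bigr)^{\mu}\leq\Bigl(\frac{32\Delta B}{\ell}\Bigr)^{\mu}\leq(128\,\delta B)^\mu,
\]
where the last inequality uses $\Delta=2\delta L$ and $\ell>L/2$. \qed

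\end{document}
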